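# ON THE COMPLEXITY OF ESTIMATING THE COMPONENTWISE DISTANCE TO ILL-POSEDNESS OF A CONIC LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$, $x\in C_X$ be a feasible, well-posed conic system with $m$ equations and data $d=(A,b)$. We study its distance to ill-posedness $\rho_E(d)$ when each entry of the data has its own tolerance, given by a nonnegative matrix $E$. This model includes relative and sparsity-preserving perturbations. For every closed convex cone and every $E$, we show that $1/\rho_E(d)$ is within a factor $m^{1+o(1)}$ of an optimally scaled normwise condition number. This extends Rump's theorem on square matrices to conic systems, with a subpolynomial loss. We also compute an $m^{1+o(1)}$-estimate of $\rho_E(d)$, together with a scaling that is optimal up to a constant. For linear programming with rational data and tolerances, this takes polynomial time. For a regular cone with a self-concordant dual barrier, and $E>0$, it takes a number of Newton steps that is polylogarithmic in the condition number and in the range of the tolerances. The exponent is optimal unless P = NP: for every $\delta>0$, computing an $m^{1-\delta}$-estimate is NP-hard for linear programming.

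## 1. Introduction.

We consider the conic linear system

$$P(d):\quad \text{find } x \text{ such that } Ax=b,\ x\in C_X, \tag{1}$$

where $C_X\subset\mathbb R^n$ is a closed convex cone, $A$ is an $m\times n$ matrix, and $d=(A,b)$. Renegar (1994, 1995a, b) showed that the distance to ill-posedness $\rho(d)$ controls the sensitivity of $P(d)$, the work needed to solve it, and the precision to which its data must be known. Freund and Vera (2003) asked whether $\rho(d)$ can itself be computed efficiently. For a suitable operator norm on the data, they obtained a 2-estimate from $2m$ convex problems.

An operator norm is often a poor model of the errors in real data. It depends on the units of the rows and columns, and it allows perturbations of entries that are known exactly, such as structural zeros. The usual remedy in numerical analysis is to give every entry its own tolerance $E_{ij}\ge0$. This leads to the componentwise distance to ill-posedness $\rho_E(d)$.

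Filipowski (1997) studied linear programs with approximate data and a known sparsity pattern. Peña (2003) and Lewis (2004) characterized structured distances to ill-posedness exactly, but their formulas are nonconvex problems. Comparing norms gives an estimate whose quality deteriorates with the ratio of the largest to the smallest tolerance, and gives no guarantee when a tolerance is zero. We know of no earlier polynomial-time estimate of $\rho_E(d)$ for feasible linear programs whose quality depends only on the dimensions.

More is known for a nonsingular $m\times m$ matrix $A$. Its componentwise distance to singularity is NP-hard to compute (Poljak and Rohn 1993). However, Rump (1999), settling a conjecture of Demmel and Higham (see Demmel 1992), proved that the reciprocal of this distance is within a factor $(3+2\sqrt2)m$ of the spectral radius of $|A^{-1}|E$. That spectral radius is the optimally scaled condition number of Bauer (1963).

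This suggests two questions. (i) If a conic system is ill-conditioned under every scaling, must it be componentwise close to ill-posedness? (ii) How well can $\rho_E(d)$ be estimated in polynomial time? For feasible systems, we answer the first question affirmatively for every cone, with a factor $m^{1+o(1)}$ that does not depend on $n$, $C_X$ or $E$. For feasible linear programs, we show that the best exponent in the second question is 1, unless P = NP.

The method is to regard the $2m$ problems of Freund and Vera as defining a monotone map on row weights, and to compute the Perron eigenvalue of that map. Relating this eigenvalue to $\rho_E(d)$ is a problem about covering a convex set by planks. Zhang (2026) used the plank theorem of Ball (1991) in a related way to prove a conjecture of Rump on square matrices. Ball's theorem requires central symmetry, which the sets arising from a cone do not have. The nonsymmetric case is the affine plank conjecture of Bang (1951). The bound of Bakaev and Yehudayoff (2026) toward that conjecture would give us a factor $O(m^{3/2})$, so we prove the stronger inequality that we need.

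Section 2 fixes notation, and §3 defines the condition measures and summarizes the results. Section 4 proves the characterization of $\rho_E(d)$. Section 5 contains the algorithm and the hardness result. Section 6 treats infeasible systems and other structures, and states what remains open.

## 2. Notation.

We identify $d$ with the $m\times(n+1)$ matrix $M=[A,-b]$. We put $K=C_X\times\mathbb R_+$ and write $K^*$ for its dual cone. Absolute values, inequalities and minima of vectors and matrices are taken entrywise. The unit vectors are $e_i$, the vector of ones is $e$, and $1/0=\inf\emptyset=\infty$.

The spectral radius of a square matrix $G$ is $\operatorname{spr}(G)$. We use two standard facts about $G\ge0$. If $G^Tu\ge tu$ for some nonzero $u\ge0$, then $\operatorname{spr}(G)\ge t$. If $G^Tv\le tv$ for some $v>0$, then $\operatorname{spr}(G)\le t$.

The *$i$th width* of a nonempty compact set $D\subset\mathbb R^m$ is $\max\{y_i-y_i':y,y'\in D\}$.

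**Definition 2.1.** The *plank constant* $\beta_m$ is given by

$$\frac1{\beta_m}=\inf_D\ \max_{y\in D}\ \min_{i}|y_i|,$$

where $D$ ranges over the compact convex subsets of $\mathbb R^m$ whose $m$ widths are all at least 1.

Repeating a coordinate shows that $\beta_m$ is nondecreasing in $m$. The segment $y_i=t-(2i-1)/(2m)$, $t\in[0,1]$, shows that $\beta_m\ge2m$. Bang's conjecture states that planks covering a convex body have total relative width at least 1. It would give $\beta_m=2m$. The theorem of Bakaev and Yehudayoff gives $\beta_m\le m(1+\sqrt m)$.

## 3. Componentwise ill-posedness, scaled condition numbers, and the main results.

Let $\mathcal F$ be the set of data for which (1) is feasible. Its boundary $\mathcal B$ is the set of ill-posed instances. Except in §6.1, we consider feasible, well-posed instances, that is, $d\in\operatorname{int}\mathcal F$.

For a nonnegative $m\times(n+1)$ matrix $E$, define

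$$\rho_E(d)=\inf\{\epsilon\ge0:\ M+\Delta\in\mathcal B\text{ for some }\Delta\text{ with }|\Delta|\le\epsilon E\}. \tag{2}$$

The choice $E=|M|$ gives *relative* perturbations. Taking $E$ to be the 0–1 pattern of $M$ gives *sparsity-preserving* perturbations.

For weights $v\in\mathbb R^m$ and $w\in\mathbb R^{n+1}$ with $v,w>0$, let

$$\|\Delta\|_{v,w}=\max_j\ \frac1{w_j}\sum_i v_i|\Delta_{ij}|.$$

This is the $L_1$ operator norm after a scaling of the rows and columns. Let $\rho_{v,w}(d)$ be the distance from $d$ to $\mathcal B$ in this norm. For unit weights we write $\|d\|$, $\rho(d)$ and $C(d)=\|d\|/\rho(d)$. The *optimally scaled condition number* is

$$C_E(d)=\inf_{v,w>0}\frac{\|E\|_{v,w}}{\rho_{v,w}(d)}. \tag{3}$$

For $E=|M|$, it is the infimum of Renegar's condition number over all weighted $L_1$ norms.

A conic system has no inverse matrix. In its place we use pairs $Z^+,Z^-$ of matrices whose columns lie in $K$ and which satisfy $MZ^\pm=\pm I$. Taking the infimum over all such pairs, define

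$$\kappa_E(d)=\inf\ \operatorname{spr}\big(E(|Z^+|+|Z^-|)\big). \tag{4}$$

As in Freund and Vera (2003), an *$\alpha$-estimate* of $\rho_E(d)$ is a number $\hat\rho$ with $\hat\rho/\alpha\le\rho_E(d)\le\hat\rho$.

**The main results.** Let $d\in\operatorname{int}\mathcal F$.

- For every closed convex cone and every $E\ge0$,
$$\frac1{\kappa_E(d)}\le\frac1{C_E(d)}\le\rho_E(d)\le\frac{\beta_m}{\kappa_E(d)},\qquad \beta_m\le m\,e^{O(\sqrt{\ln m\,\ln\ln m})}$$
(Theorems 4.1 and 4.2).
- If $E>0$ and $\chi=\max E_{ij}/\min E_{ij}$, then $O(\ln 2\chi)$ rounds of $2m$ convex problems give an $m^{1+o(1)}$-estimate of $\rho_E(d)$. They also give weights that attain (3) up to a constant factor (Theorem 5.1).
- If $C_X=\mathbb R^n_+$, and $d$ and $E\ge0$ are rational, such an estimate can be computed in polynomial time. So can such weights, when $\rho_E(d)$ is finite (Theorem 5.2).
- For $C_X=\mathbb R^n_+$ and any fixed $\delta>0$, computing an $m^{1-\delta}$-estimate is NP-hard, both for relative and for sparsity-preserving perturbations (Theorem 5.3).

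## 4. Characterization of $\rho_E(d)$ via a nonlinear eigenvalue problem.

### 4.1. The width map and its eigenvalue.

We first recall the standard equivalences

$$d\in\operatorname{int}\mathcal F\iff MK=\mathbb R^m\iff\text{no }y\ne0\text{ satisfies }M^Ty\in K^*. \tag{5}$$

The second holds because a convex cone other than $\mathbb R^m$ lies in a half-space. If such a $y$ exists, then $(A,b-\delta y)$ is infeasible for every $\delta>0$. If none exists, then $b=Ax-br$ for some $(x,r)\in K$, so $x/(1+r)$ solves (1). By compactness, none exists for nearby data either. This proves (5).

For $w\ge0$, let

$$H(w)=\{y\in\mathbb R^m:\ |M^Ty-q|\le w\text{ for some }q\in K^*\}.$$

This set is convex, contains 0, grows with $w$, and satisfies $H(tw)=tH(w)$ for $t>0$.

**Proposition 4.1.** *Let $d\in\operatorname{int}\mathcal F$. For $w\ge0$ the set $H(w)$ is compact, and*

$$\max\{c^Ty:y\in H(w)\}=\inf\{w^T|z|:\ Mz=-c,\ z\in K\}. \tag{6}$$

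*Moreover,*

$$\rho_E(d)=\inf\{\epsilon>0:\ y\in H(\epsilon E^T|y|)\text{ for some }y\ne0\}, \tag{7}$$

$$1/\rho_{v,w}(d)=\max\{|y_i|/v_i:\ y\in H(w),\ 1\le i\le m\}\qquad(v,w>0). \tag{8}$$

**Proof.** By (5), the right side of (6) is a finite sublinear function of $c$. It is therefore the support function of the compact set

$$\{y:\ y^TMz+w^T|z|\ge0\text{ for all }z\in K\}.$$

Separation from the closed convex set $K^*+[-w,w]$ shows that this set is $H(w)$.

A segment from $d$ to any point outside $\operatorname{int}\mathcal F$ meets $\mathcal B$. By (5), both distances therefore measure the smallest $\Delta$ such that $(M+\Delta)^Ty\in K^*$ for some $y\ne0$. Fix $y$. As $\Delta$ ranges over $|\Delta|\le\epsilon E$, the vector $\Delta^Ty$ fills the box with half-sides $\epsilon E^T|y|$, as observed by Oettli and Prager (1964). As $\Delta$ ranges over $\|\Delta\|_{v,w}\le\epsilon$, it fills the box with half-sides $\epsilon(\max_i|y_i|/v_i)\,w$. These facts give (7) and (8). □

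Formula (8) is the reduction to $2m$ convex problems used by Freund and Vera. We retain the values of all these problems. Define the *width map* $\Phi:\mathbb R^m_+\to\mathbb R^m_+$ by letting $\Phi_i(u)$ be the $i$th width of $H(E^Tu)$. By (6),

$$\Phi_i(u)=\inf\{u^TE(|z^+|+|z^-|):\ Mz^\pm=\pm e_i,\ z^\pm\in K\}. \tag{9}$$

The map $\Phi$ is monotone and positively homogeneous. It is upper semicontinuous because it is an infimum of linear functions. It is lower semicontinuous because $u^k\to u$ implies $u^k\ge(1-o(1))u$.

The next result is an instance of the nonlinear Collatz–Wielandt formula; see Gaubert and Gunawardena (2004).

**Proposition 4.2.** *Let $d\in\operatorname{int}\mathcal F$ and $\kappa=\kappa_E(d)$. Then*

$$\kappa=\max\{t:\Phi(u)\ge tu\text{ for some nonzero }u\ge0\}=\inf\{t:\Phi(v)\le tv\text{ for some }v>0\}, \tag{10}$$

*and $\Phi(u^*)=\kappa u^*$ for some $u^*\ge0$ with $e^Tu^*=1$.*

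**Proof.** Let $\kappa_1$ be the supremum of the first set in (10) and $\kappa_2$ the infimum of the second. Every matrix $G=E(|Z^+|+|Z^-|)$ in (4) satisfies $G^Tu\ge\Phi(u)$, so $\kappa_1\le\kappa$.

Suppose that $\Phi(v)\le tv$ with $v>0$, and let $t'>t$. Choosing the columns of $Z^\pm$ separately in (9) gives $G^Tv\le t'v$. Hence $\kappa\le\kappa_2$.

For $\delta>0$, Brouwer's theorem on the simplex gives $v_\delta>0$ and $t_\delta$ with $e^Tv_\delta=1$ and $\Phi(v_\delta)+\delta e=t_\delta v_\delta$. Here $t_\delta\ge\kappa_2$. A subsequential limit as $\delta\to0$ satisfies $\Phi(u^*)=tu^*$ with $\kappa_2\le t\le\kappa_1$. □

**Theorem 4.1.** (i) *For every closed convex cone $C_X$, every $d\in\operatorname{int}\mathcal F$ and every $E\ge0$,*

$$\frac{\kappa_E(d)}2\le C_E(d)\le\kappa_E(d)\qquad\text{and}\qquad\frac1{C_E(d)}\le\rho_E(d)\le\frac{\beta_m}{\kappa_E(d)}.$$

(ii) *Among such instances with $m+1$ equations, $C_X$ an orthant and $\kappa_E(d)>0$, the supremum of $\kappa_E(d)\rho_E(d)$ is at least $\beta_m$.*

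**Proof.** (i) Write $\kappa=\kappa_E(d)$, and let $h(v,w)$ be the right side of (8), now for any $w\ge0$. Since $0\in H(w)$,

$$h(v,E^Tv)\le\max_i\frac{\Phi_i(v)}{v_i}\le2h(v,E^Tv). \tag{11}$$

If $t=\|E\|_{v,w}$, then $E^Tv\le tw$. So the ratio in (3) equals $h(v,tw)\ge h(v,E^Tv)$. Conversely, $w=E^Tv+\delta e$ gives $\|E\|_{v,w}\le1$, and (6) shows that $h(v,w)\to h(v,E^Tv)$ as $\delta\downarrow0$. Thus $C_E(d)=\inf_vh(v,E^Tv)$. The first pair of inequalities now follows from (10) and (11).

If $|\Delta|\le\epsilon E$, then $\|\Delta\|_{v,w}\le\epsilon\|E\|_{v,w}$. Hence $\rho_E(d)\ge1/C_E(d)$.

For the last inequality we may assume $\kappa>0$. Take a nonzero $u\ge0$ with $\Phi(u)\ge\kappa u$. The image of $H(E^Tu)$ under $y\mapsto(y_i/(\kappa u_i))_{i:\,u_i>0}$ has all widths at least 1. Therefore some $y\in H(E^Tu)$ satisfies $|y|\ge\kappa u/\beta_m$. The constant $\beta_m$ is finite by Theorem 4.2 below, so $y\ne0$. Monotonicity gives $y\in H((\beta_m/\kappa)E^T|y|)$, and (7) applies.

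(ii) Let $D$ be as in Definition 2.1, and put $\omega=\max_{y\in D}\min_i|y_i|>0$. Replacing $D$ by the convex hull of $2m$ points that realize its widths does not increase $\omega$. So we may assume that $D$ is a polytope.

We specify $M$ by listing the inequalities $M^T(t,y)\ge0$. First take inequalities that define the cone generated by $\{1\}\times D$, with all tolerances zero. Then add $m$ copies of $-t\ge0$. In the $i$th copy, the coefficient of $y_i$ has tolerance 1 and all others have tolerance zero.

The unperturbed inequalities have only the zero solution, so $d\in\operatorname{int}\mathcal F$. By (7), $\rho_E(d)=1/\omega$. The set $H(E^Te)$ contains 0 and $\{1\}\times D$. Hence $\Phi(e)\ge e$ and $\kappa_E(d)\ge1$. □

### 4.2. A nearly linear bound on the plank constant.

For integers $m,k\ge1$, put

$$\ell=\lfloor\log_2m\rfloor+1,\qquad L=\ln(7m),\qquad T=512L\ell^2(8k)^4,\qquad\Lambda=(2m)^{1/k}T^{k+1}.$$

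**Theorem 4.2.** *For all $m,k\ge1$, we have $\beta_m\le2m\Lambda$. Taking $k=\lceil\sqrt{\ln m/\ln\ln m}\,\rceil$ for large $m$ gives $\beta_m\le m\,e^{O(\sqrt{\ln m\ln\ln m})}$.*

In this subsection $\|\cdot\|$ is the Euclidean norm. The theorem rests on the following lemma, which is proved afterward.

**Lemma 4.1.** *Let $f_1,\dots,f_m$ be affine functions on a Euclidean space whose gradients $a_i$ are unit vectors, and let $S=\sum_ia_ia_i^T$. For any vectors $c_1,\dots,c_m$, there is a point $x$ with*

$$|f_i(x)|\ge1\quad\text{and}\quad|c_j^Tx|\le\Lambda\|Sc_j\|\qquad\text{for all }i,j.$$

**Proof of Theorem 4.2.** Let $D$ be as in Definition 2.1. Choose $p_j,p_j'\in D$ whose $j$th coordinates differ by at least 1, so that the matrix $W$ with columns $p_j-p_j'$ has $W_{jj}\ge1$. We may assume that $W$ is nonsingular. Otherwise we use $D+[-\delta,\delta]^m$ and $W+\delta I$, and let $\delta\downarrow0$.

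We first choose a Euclidean structure. This step plays the role of the symmetrization in Ball (1991). Let $w_i^T$ be the $i$th row of $W$, and minimize

$$\sum_i\ln(w_i^TY^{-1}w_i)$$

over the positive definite matrices $Y$ with unit diagonal. By the Cauchy–Schwarz inequality, $w_i^TY^{-1}w_i\ge W_{ii}^2\ge1$, so every term is nonnegative. Since $W$ is nonsingular, the largest term tends to infinity as $Y$ approaches a singular matrix. Hence a minimizer $Y$ exists. Put

$$\sigma_i=\|Y^{-1/2}w_i\|\ge1,\qquad a_i=Y^{-1/2}w_i/\sigma_i,\qquad c_j=Y^{-1/2}e_j.$$

The gradient of the objective at $Y$ is $-Y^{-1/2}SY^{-1/2}$, and its off-diagonal entries vanish. Thus $Y^{-1/2}SY^{-1/2}=\Gamma$ is diagonal, with entries $\gamma_j>0$. It follows that

$$\sum_j\gamma_j=\operatorname{tr}(\Gamma Y)=\operatorname{tr}S=m,\qquad\|Sc_j\|=\|Y^{1/2}\Gamma e_j\|=\gamma_j.$$

Let $\bar y=\sum_j\gamma_j(p_j+p_j')/(2m)$. If $|\lambda_j|\le\gamma_j/(2m)$ for all $j$, then $\bar y+W\lambda$ is a convex combination of the points $p_j,p_j'$, and so lies in $D$.

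Apply Lemma 4.1 to $f_i(x)=2m\Lambda\bar y_i/\sigma_i+a_i^Tx$, and set $\lambda=Y^{-1/2}x/(2m\Lambda)$. Then $|\lambda_j|\le\gamma_j/(2m)$. The point $y=\bar y+W\lambda\in D$ satisfies

$$|y_i|=\frac{\sigma_i|f_i(x)|}{2m\Lambda}\ge\frac1{2m\Lambda}.\qquad\square$$

We prove Lemma 4.1 in $k$ stages. Each stage moves to a point where the gradients of the nearly vanishing $f_i$ are less concentrated than before.

Let $N(x,r)=\{i:|f_i(x)|\le r\}$. Call an index set *$(s,\eta)$-spread* if it can be partitioned into at most $\ell$ classes $I_t$, each with an orthogonal projection $P_t$, such that

$$\|a_i-P_ta_i\|\le\eta\ \ (i\in I_t),\qquad\sum_{i\in I_t}(P_ta_i)(P_ta_i)^T\preceq sI.$$

**Lemma 4.2.** *Let $0<s'\le s$, $0<\epsilon\le1$ and $r>0$. Put*

$$\tau=\frac{\epsilon^4s'}{2\ell},\qquad r'=\frac{r\tau}{256L\ell s}.$$

*If $N(x,r)$ is $(s,\eta)$-spread, then there is a point $x'$ such that $N(x',r')$ is $(s',\eta+4\epsilon)$-spread and $|c_j^T(x'-x)|\le r\|Sc_j\|/(2\tau)$ for all $j$.*

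The proof uses an adaptively steered random walk, a device familiar from discrepancy theory (Bansal 2010), and a discrete form of Tanaka's formula for local time.

**Proof.** Let $\Pi$ be the spectral projection of $S$ for the eigenvalues that are at least $\tau$. For $i\in I_t$, put $g_i=P_t\Pi a_i$ and $z_i=P_t(I-\Pi)a_i$. Within each class, $\sum z_iz_i^T\preceq\tau I$. Since $g_i=P_ta_i-z_i$, within each class we also have $\sum g_ig_i^T\preceq(2s+2\tau)I\preceq4sI$. Summing over the classes gives

$$\sum_{i\in N(x,r)}z_iz_i^T\preceq\ell\tau I,\qquad\sum_{i\in N(x,r)}g_ig_i^T\preceq4\ell sI. \tag{12}$$

*Step 1: the walk.* Let $B=r^2/(32L\ell s)$. Choose an integer $n_0$ so large that $h=\sqrt{B/n_0}$ satisfies $hm\le r'$. A *core* at a point $\xi$ is a nonempty set $J\subset I_t\cap N(\xi,r')$, for a single $t$, such that

$$\sum_{l\in J}(g_i^Tg_l)^2\ge\tau\quad\text{for every }i\in J.$$

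Start at $\xi=x$. Choose a core $J$ by any fixed rule and *sweep* it: for each $l\in J$ in turn, add $\pm h\Pi g_l$ to $\xi$, with an independent fair sign. Repeat until there is no core or some index has taken part in $n_0$ sweeps. This takes at most $mn_0$ steps. Call the final point $x'$.

Each index supplies at most $n_0$ steps. By (12), for any vector $c$, the squared increments of $c^T\xi$ have sum at most

$$4\ell sB\|\Pi c\|^2=\frac{r^2\|\Pi c\|^2}{8L}$$

on every sample path. Suppose that a sum of fair signs has predictable coefficients whose squares always total at most $V$. The usual exponential supermartingale shows that its absolute value exceeds $\sqrt{2LV}$ with probability at most $2e^{-L}$.

Let $\psi(t)=t^2/(4r')$ for $|t|\le2r'$, and $\psi(t)=|t|-r'$ otherwise. This function is convex and differentiable, with $|\psi'|\le1$. For a step starting at $\xi$, write $\delta_i$ for the increment of $f_i$. Since $6me^{-L}<1$, there is a sample path on which, for all $i$ and $j$,

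$$|c_j^T(x'-x)|\le\frac r2\|\Pi c_j\|,\qquad|f_i(x')-f_i(x)|\le\frac r2,\qquad\Big|\sum_{\rm steps}\psi'(f_i(\xi))\,\delta_i\Big|\le\frac r2. \tag{13}$$

Fix such a path. The first bound gives the required displacement estimate, because $\|\Pi c_j\|\le\|Sc_j\|/\tau$. The second gives $N(x',r')\subset N(x,r)$, because $r'\le r/2$.

*Step 2: there is no core at $x'$.* Fix $i\in N(x,r)$. The quantity

$$\psi(f_i(\xi)+\delta_i)-\psi(f_i(\xi))-\psi'(f_i(\xi))\,\delta_i \tag{14}$$

is nonnegative at every step. By (13), its sum over all steps is at most $r$.

Consider a sweep of a core $J$ that contains $i$. Throughout the sweep $|f_i|\le r'+hm\le2r'$, so (14) equals $\delta_i^2/(4r')$. Since $i$ and $l\in J$ lie in the same class, the step of $l$ has

$$\delta_i=\pm h\,a_i^T\Pi g_l=\pm h\,g_i^Tg_l.$$

The sweep therefore contributes at least $h^2\tau/(4r')$ to the sum. So $i$ takes part in at most $4rr'/(h^2\tau)=n_0/2$ sweeps. The walk must have stopped because no core remained.

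*Step 3: regrouping.* Let $J\subset N(x',r')$ be nonempty, and put $J_t=J\cap I_t$. No subset of $J_t$ is a core. We can therefore delete the indices of $J_t$ one at a time, always choosing an $i$ for which $\sum_l(g_i^Tg_l)^2<\tau$ over the indices still present. This gives the Frobenius norm bound

$$\Big\|\sum_{i\in J_t}g_ig_i^T\Big\|_F^2=\sum_{i,l\in J_t}(g_i^Tg_l)^2\le2\tau|J_t|.$$

Let $Q$ be the spectral projection of $\sum_{i\in J}a_ia_i^T$ for the eigenvalues greater than $s'$. Its rank is at most $|J|/s'$. By the Cauchy–Schwarz inequality and (12),

$$\sum_{i\in J}\|Qg_i\|^2\le\sqrt{\frac{|J|}{s'}}\sum_t\sqrt{2\tau|J_t|}\le\epsilon^2|J|,\qquad\sum_{i\in J}\|Qz_i\|^2\le\frac{\ell\tau|J|}{s'}\le\epsilon^2|J|.$$

So the mean of $\|Qg_i\|+\|Qz_i\|$ over $J$ is at most $2\epsilon$. For at least half of the indices, this quantity is at most $4\epsilon$. Since $a_i=(a_i-P_ta_i)+g_i+z_i$, those indices satisfy $\|Qa_i\|\le\eta+4\epsilon$. With the projection $I-Q$, they form a class with parameters $(s',\eta+4\epsilon)$.

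Start with $J=N(x',r')$, remove this class, and repeat. The set is exhausted after at most $\ell$ rounds. □

**Proof of Lemma 4.1.** Let $R=(2m)^{1/k}$ and $\epsilon=1/(8k)$. For $0\le p\le k$, put

$$s_p=mR^{-p},\qquad\eta_p=\frac p{2k},\qquad r_p=2T^{k-p}s_p.$$

In Lemma 4.2 we then have $r'=rs'/(Ts)$, which agrees with these choices. Every index set is $(m,0)$-spread, using one class and the identity projection. Starting from $x_0=0$, we obtain points $x_p$ for which $N(x_p,r_p)$ is $(s_p,\eta_p)$-spread.

In particular, $N(x_k,1)$ is $(\frac12,\frac12)$-spread. Any index in this set would satisfy $\frac34\le\|P_ta_i\|^2\le\frac12$, so the set is empty. Finally,

$$|c_j^Tx_k|\le\sum_{p=0}^{k-1}2\ell(8k)^4R\,T^{k-p}\,\|Sc_j\|\le RT^{k+1}\|Sc_j\|.\qquad\square$$

## 5. On the complexity of computing an estimate of $\rho_E(d)$.

By Theorems 4.1 and 4.2, a constant-factor estimate of $\kappa_E(d)$ gives an $m^{1+o(1)}$-estimate of $\rho_E(d)$. We compute one by a power method. The algorithm is deterministic, since the random walk of §4.2 enters only the analysis.

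### 5.1. Estimation using a self-concordant barrier function.

Suppose that $E>0$, and let $\chi=\max E_{ij}/\min E_{ij}$.

**Algorithm EST-POW$(A,b,E)$.**

- **Step 1.** Set $p=\lceil\log_2(2\chi^2)\rceil$ and $u^0=e/m$.
- **Step 2.** For $t=0,\dots,p$, approximately solve the $2m$ problems
$$\max\{\pm y_i:\ |M^Ty-q|\le E^Tu^t,\ q\in K^*\}, \tag{15}$$
and so obtain a vector $u^{t+1}$ with $\Phi(u^t)\le u^{t+1}\le2\Phi(u^t)$.
- **Step 3.** Let $\theta$ be the least integer power of 2 such that $u^{p+1}\le\theta^pu^1$. Return $\theta$, $v=\min_{1\le t\le p}\theta^{-t}u^t$, and $w=E^Tv$.

**Theorem 5.1.** *Let $d\in\operatorname{int}\mathcal F$ and $E>0$.*

(i) *The output of EST-POW satisfies $\kappa_E(d)\le\theta\le8\kappa_E(d)$, and*

$$\frac1\theta\le\rho_E(d)\le\frac{8\beta_m}\theta,\qquad\frac{\|E\|_{v,w}}{\rho_{v,w}(d)}\le\theta\le16\,C_E(d).$$

(ii) *Suppose also that $C_X$ is regular (pointed, with nonempty interior) and that a self-concordant barrier for $C_X^*$ with parameter $\vartheta_*$ is given. Let $q^0\in\operatorname{int}K^*$ be given with $\|q^0\|_\infty=1$, and let $\zeta=\operatorname{dist}_\infty(q^0,\partial K^*)$. Then EST-POW can be carried out in*

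$$O\Big(m\sqrt{\vartheta_*+n}\ \ln(2\chi)\ \ln\Big(\vartheta_*+n+\chi+\frac1\zeta+C(d)\Big)\Big)$$

*Newton steps.*

**Proof of part (i).** Write $\kappa=\kappa_E(d)$. For nonzero $u\ge0$, the set $H(E^Tu)$ is a neighborhood of 0, so $\Phi(u)>0$. If $u,u'\ge0$ have the same sum, then $E^Tu\le\chi E^Tu'$, and hence $\Phi(u)\le\chi\Phi(u')$. Comparing $u^0$ with the eigenvector $u^*$ of Proposition 4.2 gives

$$\kappa u^*/\chi\le u^1\le2\chi\kappa u^*.$$

By monotonicity and homogeneity,

$$u^{p+1}\le(2\kappa)^p\,2\chi\kappa u^*\le2\chi^2(2\kappa)^pu^1\le(4\kappa)^pu^1.$$

Thus $\theta\le8\kappa$. On the other hand,

$$\Phi(v)\le\min_{1\le t\le p}\theta^{-t}u^{t+1}=\theta\min_{2\le t\le p+1}\theta^{-t}u^t\le\theta v,$$

where the last step uses $u^{p+1}\le\theta^pu^1$. So $\kappa\le\theta$ by (10). Also $\|E\|_{v,w}=1$, and (8) and (11) give $1/\rho_{v,w}(d)\le\theta$. The remaining claims follow from Theorem 4.1. □

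**Proof of part (ii).** We use the following bound of Renegar (1995b), as presented in §5.1 of Freund and Vera (2003). Suppose that a linear objective has range $R$ on a compact convex set with a $\vartheta$-self-concordant barrier. Suppose that the set lies between two balls, in some norm, that are centered at the starting point and whose radii have ratio $\nu\ge1$. Then the barrier method finds a feasible point with certified optimality gap at most $\epsilon$ in $O(\sqrt\vartheta\ln(\vartheta+\nu+R/\epsilon))$ Newton steps.

The feasible region of (15) has a barrier with $\vartheta=\vartheta_*+2n+3$. By homogeneity, we may assume that $e\le E^Tu^t\le\chi e$. Use the norm $\max\{\|M^Ty\|_\infty,\|q\|_\infty\}$ and the starting point $(0,q^0/2)$. The ball of radius $\zeta/4$ about this point is feasible.

By (8), every feasible point has $\|y\|_\infty\le\chi/\rho(d)$. It therefore lies within distance $\chi(C(d)+2)$ of the starting point. Thus we may take $\nu=4\chi(C(d)+2)/\zeta$, and $R\le2\chi/\rho(d)$.

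The point $(\pm e_i/\|d\|,0)$ is feasible, so the optimal value is at least $1/\|d\|$. Stop when the certified gap is at most the current objective value. This happens no later than when the gap reaches $1/(2\|d\|)$. Twice the current value then lies between the optimum and twice the optimum, as Step 2 requires. There are $2m(p+1)$ problems in all. □

### 5.2. Estimation for linear programming with arbitrary tolerances.

For the orthant, zero tolerances can be allowed.

**Theorem 5.2.** *Let $C_X=\mathbb R^n_+$, and let $d\in\operatorname{int}\mathcal F$ and $E\ge0$ be rational. In time polynomial in the input length, one can decide whether $\rho_E(d)=\infty$. If it is finite, one can also compute $\theta$ and weights $v,w>0$ such that*

$$\frac1\theta\le\rho_E(d)\le\frac{9\beta_m}\theta,\qquad\frac{\|E\|_{v,w}}{\rho_{v,w}(d)}\le\theta\le18\,C_E(d).$$

**Proof.** The infima in (9) are now attained at basic feasible solutions. The proof of Proposition 4.2 therefore shows that $\kappa:=\kappa_E(d)$ equals $\operatorname{spr}(G)$ for some $G=E(Z^++Z^-)$ in which all columns of $Z^\pm$ are basic solutions.

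By Cramer's rule, we can compute an integer $B$, polynomially bounded in the input length, such that all nonzero entries of all such matrices $Z^\pm$ and $G$ lie in $[2^{-B},2^B]$. A nonnegative matrix with positive spectral radius has a cycle of positive entries. Hence either $\kappa=0$ or $\kappa\ge2^{-B}$.

Let $E'$ be obtained by adding $\delta>0$ to every entry of $E$, and let $G'=E'(Z^++Z^-)$. By the theorem of Elsner (1985), every eigenvalue of $G'$ is within

$$(\|G\|_2+\|G'\|_2)^{1-1/m}\,\|G'-G\|_2^{1/m}$$

of an eigenvalue of $G$. So we can choose $\delta$, with $\log(1/\delta)$ polynomially bounded, such that

$$\kappa\le\kappa_{E'}(d)\le\kappa+2^{-B-4}.$$

Run EST-POW with $E'$. Solve the linear programs (15) exactly, and round each width up to a power of 2. There are polynomially many rounds. Each ratio $u_i^{t+1}/e^Tu^t$ has a polynomially bounded logarithm, so all numbers have polynomial length.

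If $\kappa=0$, then $\theta\le2^{-B-1}$. Otherwise $2^{-B}\le\kappa\le\theta\le9\kappa$. The algorithm can thus distinguish the two cases, and by Theorem 4.1 the first is equivalent to $\rho_E(d)=\infty$. In the second case, the stated bounds follow from Theorems 4.1 and 5.1 and from $E\le E'$. □

Take $E=|M|$, for which $\rho_E(d)\le1$. The matrix $\operatorname{diag}(v)\,M\operatorname{diag}(w)^{-1}$ defines an equivalent linear system whose ordinary condition number is at most $9\beta_m/\rho_E(d)$. After this polynomial-time rescaling, any bound that increases with $C(d)$ holds with $m^{1+o(1)}/\rho_E(d)$ in its place.

### 5.3. A matching lower bound.

**Theorem 5.3.** *Fix $\delta\in(0,1)$. It is NP-hard to compute an $m^{1-\delta}$-estimate of $\rho_E(d)$ for $C_X=\mathbb R^n_+$ and integer data $d\in\operatorname{int}\mathcal F$. This holds both for relative and for sparsity-preserving perturbations, even when every column has at most four nonzero entries.*

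**Proof.** Take a 3-SAT formula with $N$ variables and three distinct variables in each clause. Let $k$ be a positive integer. The vector $y$ has coordinates $t$, $s$, $x_i$, $z_{ij}$ and $z'_{ij}$, for $1\le i\le N$ and $-k\le j\le k$. Thus $m\le9Nk$. The columns of $M$ are the coefficient vectors of the following inequalities:

- (a) $t\pm x_i\ge0$;
- (b) $t+\sigma_1x_{i_1}+\sigma_2x_{i_2}+\sigma_3x_{i_3}\ge0$ for each clause, where $\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}$ are the signs of its literals;
- (c) $\pm(z_{ij}-2kx_i+jt)\ge0$ and $\pm(z'_{ij}-2kx_i+jt)\ge0$;
- (d) $z_{ij}-z'_{ij}\ge0$ and $z'_{ij}-z_{ij}-s\ge0$;
- (e) $ks-t\ge0$.

These inequalities imply $0\le t\le ks\le0$, and then $y=0$. So $d\in\operatorname{int}\mathcal F$ by (5). For the orthant, the condition in (7) reads $M^Ty\ge-\epsilon E^T|y|$. Both choices of tolerances satisfy $E\le|M|$, and $E_{ij}\ge1$ wherever $M_{ij}\ne0$.

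*Suppose that the formula is satisfiable.* Let $x\in\{\pm1\}^N$ be a satisfying assignment. Put $t=1$, $s=1/k$ and $z_{ij}=z'_{ij}=2kx_i-j$. Only the second inequality in (d) fails, and it fails by $1/k$. Since $|z_{ij}|\ge k$, we obtain

$$\rho_E(d)\le\frac1{2k^2}.$$

*Suppose that the formula is unsatisfiable.* Let $\epsilon=1/(40k)$, and assume that some $y\ne0$ satisfies $M^Ty\ge-\epsilon|M|^T|y|$. From (a) we get $t\ge0$ and $|x_i|\le2t$. From (e) we get $s\ge t/(2k)$. From (c), and from the sum of the two inequalities (d), we get

$$(1-\epsilon)\max\{|z_{ij}|,|z'_{ij}|\}\le|2kx_i-jt|+\frac t8,\qquad(1-\epsilon)s\le2\epsilon(|z_{ij}|+|z'_{ij}|). \tag{16}$$

If $t=0$, these bounds force $y=0$. So we may normalize $t=1$.

If $|x_i|\le\frac12$, then $|2kx_i-j|\le\frac12$ for some $j$. By (16), $|z_{ij}|,|z'_{ij}|\le1$, and then $(1-\epsilon)s\le1/(10k)$. This contradicts $s\ge1/(2k)$. Hence $|x_i|>\frac12$ for all $i$.

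The signs of the $x_i$ falsify some clause. For that clause, the left side of (b) is less than $-\frac12$, whereas the permitted violation is at most $7\epsilon<\frac12$. This contradiction shows that

$$\rho_E(d)\ge\frac1{40k}.$$

An $\alpha$-estimate with $\alpha<k/20$ therefore decides satisfiability. Choose a polynomially bounded $k$ with $k^\delta>180N$. Then $m^{1-\delta}\le9Nk^{1-\delta}<k/20$. □

## 6. Extensions and remaining questions.

### 6.1. Infeasible instances.

The comparison of $\rho_E(d)$ with the eigenvalue of $\Phi$ needs few hypotheses. Let $D(u)\subset\mathbb R^k$, for $u\in\mathbb R^k_+$, be a monotone, positively homogeneous family of compact convex sets that contain 0. Let $\Phi(u)$ be the vector of widths of $D(u)$. Let $\kappa$ be the supremum of the $t$ for which $\Phi(u)\ge tu$ has a nonzero solution $u\ge0$. Then

$$\frac1\kappa\le\inf\{\epsilon>0:\ y\in D(\epsilon|y|)\text{ for some }y\ne0\}\le\frac{\beta_k}\kappa. \tag{17}$$

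Indeed, $y\in D(\epsilon|y|)$ implies $\epsilon\Phi(|y|)\ge|y|$, which gives the lower bound. The upper bound is the last argument in the proof of Theorem 4.1(i), applied to each positive $t<\kappa$.

An instance lies in the closure of $\mathcal F$ exactly when $Mz=0$ for some nonzero $z\in K$. Necessity follows by compactness. For sufficiency, the only case needing comment is $z=(x,0)$, and there $(A+\delta bx^T,b)$ is feasible for every $\delta>0$. So for an infeasible, well-posed instance, the middle term of (17) equals $\rho_E(d)$ when

$$D(u)=\{z\in K:\ |Mz|\le Eu\}.$$

The factor is then $\beta_{n+1}=n^{1+o(1)}$. For the orthant, $|z|=z$, and comparing $\rho_E(d)$ with a given threshold is a single linear program.

### 6.2. Other perturbation structures.

Let $d\in\operatorname{int}\mathcal F$, and consider perturbations $M+\sum_{l=1}^k\delta_lp_lq_l^T$ with $|\delta_l|\le\epsilon$. This is the case of scalar blocks in the framework of Lewis (2004). Let $P$ and $Q$ have columns $p_l$ and $q_l$, and put

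$$D(u)=\{P^Ty:\ M^Ty+Qw\in K^*\text{ for some }w\text{ with }|w|\le u\}.$$

By (5), these sets are compact, and a vector $y\ne0$ that certifies the ill-posedness of a perturbed instance must have $P^Ty\ne0$. Hence the structured distance to ill-posedness is the middle term of (17). It is within a factor $k^{1+o(1)}$ of $1/\kappa$.

### 6.3. What remains open.

We have not determined the exact order of the factor in Theorem 4.1. By part (ii) of that theorem, it can be improved to $O(m)$ if and only if $\beta_m=O(m)$. Subdividing planks into thin planks of equal relative width shows that this is equivalent to Bang's conjecture up to an absolute constant.

For nonpolyhedral cones, Theorem 4.1 allows zero tolerances, but our bound on the number of Newton steps requires $E>0$. We prove no running-time bound for such cones when some tolerances vanish. Nor have we tested EST-POW numerically.
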